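# Linear Convergence but Exponentially Slow Support Vector Identification under Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long randomized block coordinate descent takes to identify the active set under bounds and $m$ linear equality constraints. Identification is almost surely finite for every $m$, without non-degeneracy assumptions. However, for every $m\ge2$ and every fixed block size, it takes exponential time on *typical* data, even though the method converges linearly. In support vector regression on i.i.d. noisy samples with two or more unregularized parameters, a constant fraction of the $n$ variables are off their optimal bounds for $e^{\Omega(n)}$ iterations. For sequential minimal optimization (SMO), where $m=1$, the final phase takes $O(n^2)$ iterations if the multipliers are distinct and $n^{\Theta(n)}$ in the worst case. Adding sweeps over the non-bound variables, as in Platt's original heuristic, removes both slowdowns.

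## 1 Motivation

Once a solver has identified the support vectors, it can discard the other examples and finish on a smaller problem. She and Schmidt [16] proved that randomized block coordinate descent converges linearly under bounds and linear equality constraints. For one constraint, they also argued that it identifies the support vectors in finite time, assuming that certain optimal partial derivatives are distinct. They gave no bound on this time, and no identification result for several constraints.

Experience with separable constraints suggests that identification follows soon after the iterates are close to a solution. We show that this fails under coupled constraints. With one constraint and distinct multipliers, a variable that returns to its bound passes its error to at most one other variable. With two constraints it passes the error to two. The total error shrinks while the number of variables carrying it can grow.

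Our main result, Theorem 2, proves that this branching sustains itself for an exponentially long time whenever the data have a regular limiting distribution. Theorem 1 gives general upper bounds, Theorem 3 treats SMO, and Theorem 4 gives a remedy.

## 2 Problem Definition

We consider

$$\min_{x\in\mathcal X} f(x)=\tfrac12x^TQx+c^Tx,\qquad \mathcal X=\{x\in\mathbb R^n \mid l\le x\le u,\ Ax=b\}\neq\emptyset. \tag{1}$$

Here $Q\succeq0$, the bounds $l_i<u_i$ are finite, and $A$ has columns $a_1,\dots,a_n\in\mathbb R^m$. Fix a solution $x^*$ and write $\Delta(x)=f(x)-f(x^*)$. The gradient $g=\nabla f(x^*)$ is the same for all solutions.

Let $\lambda$ be a Karush-Kuhn-Tucker (KKT) multiplier for $Ax=b$, and let $r=g-A^T\lambda$. Then $x_i^*=l_i$ if $r_i>0$, and $x_i^*=u_i$ if $r_i<0$. For $x\in\mathcal X$,

$$\Delta(x)=\langle g,x-x^*\rangle+\tfrac12(x-x^*)^TQ(x-x^*),\qquad \langle g,x-x^*\rangle=\sum_i|r_i|\,|x_i-x_i^*|. \tag{2}$$

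Following Burke and Moré [3], the object to identify is the exposed face $F=\arg\min_{x\in\mathcal X}\langle g,x\rangle$.

**Definition 1.** *The active set $Z$ consists of the variables that lie at one fixed bound throughout $F$. A variable $i\in Z$ is misplaced at $x$ if $x_i\ne x_i^*$. The identification time $T$ is the first iteration from which all iterates lie in $F$.*

By (2), $Z$ contains every $i$ with $r_i\neq0$, and $x\in F$ exactly when no variable is misplaced. If $x^*$ is strictly complementary, then $Z$ is the set of variables at a bound in $x^*$. For a support vector machine (SVM), these are the non-support vectors and the bounded support vectors. We write $I(x)=\{i\mid l_i<x_i<u_i\}$ for the non-bound variables.

## 3 Block Coordinate Descent with Coupled Constraints

As in [12, 16, 18], feasible moves are described through elementary vectors.

**Definition 2.** *An elementary vector is a nonzero vector of $\mathrm{null}(A)$ whose support is minimal under inclusion.*

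**Lemma 1** (Rockafellar [15]). *Up to scaling there are finitely many elementary vectors, each with at most $m+1$ nonzero entries. Every $d\in\mathrm{null}(A)$ is a sum of at most $|\mathrm{supp}(d)|$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $d$.*

In particular, if $x$ and $x+d$ are feasible, then adding any of these summands to $x$ gives a feasible point.

Identification times are known for proximal gradient and for block coordinate descent with separable constraints [13], and for away-step Frank-Wolfe [2]. Under one coupling constraint, Cristofari [4] bounds the identification time of an almost cyclic method, whose linear rate was recently analyzed by Lee and Yun [10]. These identification bounds add a short final phase to the time needed to approach a solution. Díaz et al. [6] prove identification without non-degeneracy for primal-dual methods.

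It is classical that adversarially chosen augmentations can fail to terminate on specially built networks [19]. We know of no earlier exponential lower bound on identification with random blocks and random data.

### 3.1 Block Selection and Updates

Fix a block size $q$ with $m+1\le q\le n$, and let $B$ be the family of all $q$-subsets of the variables. The *slice* of a block at $x$ is the set of feasible points that agree with $x$ outside the block. Iteration $k$ draws a block uniformly from $B$ and takes

$$x^{k+1}\in\operatorname*{arg\,min}_{y\text{ in the slice at }x^k}\Big\{\langle\nabla f(x^k),y-x^k\rangle+\tfrac12(y-x^k)^TH(y-x^k)\Big\},\qquad Q\preceq H\preceq L\mathbb I. \tag{3}$$

Ties are broken arbitrarily. The choice $H=Q$ is exact block minimization, and $H=L\mathbb I$ is a projected gradient step. The model majorizes the change in $f$, so $\Delta(x^k)$ never increases.

A convex quadratic on a polytope satisfies the proximal Polyak-Łojasiewicz inequality with some $\mu>0$ [9, 11]. Under that inequality, [16, Section 4] gives

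$$\mathbb E[\Delta(x^{k+1})\mid x^k]\le\Big(1-\frac1{\kappa|B|}\Big)\Delta(x^k) \tag{4}$$

with $\kappa=L/\mu$. Let $\tau(\delta)$ be the first $k$ with $\Delta(x^k)<\delta$. Markov's inequality gives

$$\mathbb E\,\tau(\delta)\le1+\kappa|B|\big(1+\log_+(\Delta(x^0)/\delta)\big). \tag{5}$$

## 4 Identification Analysis

### 4.1 Finite Identification

Assume $F\ne\mathcal X$, since otherwise $T=0$. Let $\gamma$ be the least positive value of $|\langle g,e\rangle|/\|e\|$ over elementary vectors $e$. Let $\sigma$ be the least positive value of $\langle g,v-x^*\rangle$ over vertices $v$ of $\mathcal X$. Put

$$\Delta_0=\min\{\gamma^2/(8L),\ \sigma\}.$$

**Lemma 2.** *Suppose $\Delta(x)<\Delta_0$.*

*(a) For a block of any size, the update (3) minimizes $\langle g,\cdot\rangle$ over the slice. In particular, if $x\in F$ then all later iterates lie in $F$.*

*(b) If $x\notin F$, some elementary vector $e$ has $\mathrm{supp}(e)\subseteq I(x)$ and $\langle g,e\rangle\ne0$. For any such $e$, updating a block that contains $\mathrm{supp}(e)$ and lies in $I(x)$ strictly shrinks $I(x)$.*

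*Proof.* (a) Let $x+d$ be the update and let $p=\nabla f(x)+Hd$. By first-order optimality, $x+d$ minimizes $\langle p,\cdot\rangle$ over the slice. Hence $\langle p,d\rangle\le0$, which gives $\frac12d^THd\le f(x)-f(x+d)\le\Delta(x)$. Together with (2),

$$\|p-g\|\le\|Q(x-x^*)\|+\|Hd\|\le2\sqrt{2L\Delta(x)}<\gamma .$$

If $x+d$ did not minimize $\langle g,\cdot\rangle$, Lemma 1 would give an elementary $e$ with $x+d+e$ in the slice and $\langle g,e\rangle\le-\gamma\|e\|$. Then $\langle p,e\rangle<0$, a contradiction.

(b) Consider the smallest face containing $x$. If $\langle g,\cdot\rangle$ were constant on it, its vertices $v$ would satisfy $0<\langle g,v-x^*\rangle\le\Delta(x)<\sigma$, which is impossible. The directions of this face are spanned by elementary vectors supported in $I(x)$, so $e$ exists. If the whole block were still non-bound after the update, a small move along $e$ or $-e$ would contradict (a). ∎

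**Theorem 1.** *For every problem (1) and every feasible start,*
$$\mathbb E\,T\le\mathbb E\,\tau(\Delta_0)+n|B|^n .$$
*If every $m+1$ of the vectors $(a_i,g_i)$ are linearly independent, the last term can be replaced by $ne^{2qn}$.*

*Proof.* Let $\Delta(x)<\Delta_0$ and $x\notin F$. If $|I(x)|>q$, some block shrinks $I(x)$ by Lemma 2(b). If $|I(x)|\le q$, take a block containing $I(x)$. Its slice is a face of $\mathcal X$. The minimum of $\langle g,\cdot-x^*\rangle$ over this face is attained at a vertex and is below $\sigma$, so it is zero. By Lemma 2(a) the update lands in $F$. Thus each window of $n$ iterations reaches $F$ with conditional probability at least $|B|^{-n}$.

Under the independence condition, every block inside $I(x)$ supports an elementary vector with $\langle g,e\rangle\ne0$. The probability is then at least

$$\prod_{j=q}^n\binom jq\Big/\binom nq\ \ge\ \prod_{j=1}^n\Big(\frac j{en}\Big)^q\ \ge\ e^{-2qn}.\qquad∎$$

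### 4.2 An Exponential Lower Bound for Typical Data

Fix $m\ge2$ and $q\ge m+1$, and consider a sequence of problems with $n\to\infty$. Let $\mathcal D\subset\mathbb R^{m-1}$ be compact and convex with nonempty interior. We take $a_i=a(t_i)$, where $a(t)=(1,t)$ and $t_i\in\mathcal D$. These are the dual constraints produced by an unregularized bias and $m-1$ unregularized features [17]. We assume that the following hold for some constant $M$.

**(A1)** The empirical law $\nu_n$ of the pairs $(t_i,r_i)$ converges weakly to a law $\nu$ on $\mathcal D\times\mathbb R$. This law has a density that is at most $M$ everywhere and at least $1/M$ on $\mathcal D\times[-1,1]$.

**(A2)** We have $1/M\le u_i-l_i\le M$, $\ Q_{ii}\le M/n$, $\ L\le M$ and $\frac1n\sum_ir_i^2\le M$.

Condition (A1) says that the optimal margins have a density that is positive near zero. Rescaling $f$ replaces $[-1,1]$ by any smaller symmetric interval. Condition (A2) is the usual scaling for a bounded kernel and a fixed regularization parameter. Section 4.3 verifies both for a standard statistical model.

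**Theorem 2.** *Assume $m\ge 2$, (A1) and (A2). For every $\theta>0$ there is an $\eta>0$ such that the following holds for all large $n$. If $x^0$ has at least $\theta n$ misplaced variables, then with probability at least $1-e^{-\eta n}$, every iterate $x^k$ with $k\le e^{\eta n}$ has at least $\eta n$ misplaced variables. In particular, $T>e^{\eta n}$ with this probability.*

Moving $x^0$ toward $x^*$ along a line does not change which variables are misplaced. The theorem therefore applies to starts arbitrarily close to $x^*$, including those with $\tau(\Delta_0)=0$. The delay is not caused by slow convergence.

The proof has three steps. We show that the method reaches any fixed relative accuracy in $O(n)$ iterations. We then estimate how often a misplaced variable splits its error. Finally, we show that splitting outweighs absorption.

**Lemma 3.** *For every $\delta>0$ there is an integer $K$ such that, for all large $n$ and every start, $\Delta(x^{Kn})\le\delta n$ with probability $1-e^{-\Omega(n)}$.*

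*Proof.* Constants here may depend on $\delta$, but not on $n$ or $x$. Suppose $\Delta(x)>\delta n$. Put $v=x^*-x$ and $h=\nabla f(x)-A^T\lambda=r-Qv$. Since $|Q_{ij}|\le M/n$, we have $\frac1n\sum h_i^2=O(1)$. Feasibility and convexity give

$$\tfrac1n\textstyle\sum_i v_ia_i=0,\qquad \tfrac1n\sum_i h_iv_i\le-\delta .$$

By Cauchy-Schwarz, $\frac1n\sum v_i^2\ge\delta'$ for a constant $\delta'>0$.

The law $\nu$ gives zero mass to $\{\langle y,a(t)\rangle=0\}$ for each unit vector $y$. By weak convergence and compactness of the sphere, there is an $s>0$ such that, for large $n$ and all unit $y$, at most $\delta'n/(2M^2)$ indices satisfy $|\langle y,a_i\rangle|\le s$. Hence $\frac1n\sum v_i^2a_ia_i^T\succeq\frac12s^2\delta'\,\mathbb I$.

Draw a uniform set $J$ of $p$ indices, where $p\ge q$ is a large constant. By Chebyshev's inequality, with probability at least $1/2$ the averages over $J$ of $v_ia_i$, $v_i^2a_ia_i^T$, $h_iv_i$ and $|h_iv_i|$ are all within $O(p^{-1/2})$ of their averages over all indices. Call the first two sample averages $z$ and $S$. On this event define

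$$d_i=\tfrac12v_i\big(1-v_ia_i^TS^{-1}z\big)\ \text{ for } i\in J,\qquad d_i=0\ \text{ otherwise}.$$

Then $Ad=\frac p2(z-SS^{-1}z)=0$, and $d_i=\frac12v_i(1+O(p^{-1/2}))$ on $J$. For large $p$, the point $x+d$ is therefore feasible and $\langle\nabla f(x),d\rangle=\langle h,d\rangle\le-p\delta/4$.

Lemma 1 gives an elementary $e$ supported in $J$ with $x+e$ feasible, $\langle\nabla f(x),e\rangle\le-\delta/4$ and $\|e\|^2\le(m+1)M^2$. Testing (3) with a small constant multiple of $e$ shows that any block containing $\mathrm{supp}(e)$ decreases $f$ by a positive constant. A uniform $q$-subset of $J$ is a uniform block. So while $\Delta>\delta n$, each iteration achieves this decrease with probability at least $1/\big(2\binom pq\big)$.

By (2) and (A2), $\Delta(x^0)=O(n)$. A Chernoff bound finishes the proof. ∎

Choose a small $s_2\in(0,1)$ with $\nu(|r|>s_2)\ge1/2$. It will be restricted further below. Put $s_1=s_2/(8m)$ and $s_0=s_1/(8m)$, and define the weights

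$$w_i=\begin{cases}2&|r_i|\ge s_2,\\ 1&s_1\le|r_i|<s_2,\\ 0&|r_i|<s_1,\end{cases}\qquad\qquad W(x)=\sum_{i\text{ misplaced at }x}w_i .$$

The *partners* of a variable are the other $q-1$ members of its block. In the next definition we number them $1,\dots,q-1$.

**Definition 3.** *Let $t\in\mathcal D$, $\zeta\in\{-1,1\}$ and $0<s\le s_2$. A tuple $(t_j,r_j)_{j=1}^{q-1}$ splits $(t,\zeta)$ at level $s$ if $a(t_1),\dots,a(t_m)$ are linearly independent and, writing $a(t)=\sum_{j\le m}\beta_ja(t_j)$,*

1. *$\zeta\beta_jr_j>0$ for $j\le m$;*
2. *$|\beta_j|<2$ and $s/(8m)<|r_j|<s/(4m)$ for $j<m$;*
3. *$|\beta_mr_m|<s/4$, and $|r_j|>s_2$ for all $j\ge m$.*

**Lemma 4.** *There is a $c_1>0$, independent of $t,\zeta,s$ and $s_2$, such that a tuple drawn from $\nu^{q-1}$ splits $(t,\zeta)$ at level $s$ with probability at least $c_1s^m\log(1/s_2)$.*

*Proof.* Fix $h\in(0,1]$, and fix $t_2,\dots,t_m\in\mathcal D$ such that $t,t_2,\dots,t_m$ are affinely independent. Consider the points

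$$t_1=\omega_1t+\sum_{j=2}^m\omega_jt_j,\qquad \omega_1=1-\sum_{j=2}^m\omega_j,$$

where $0<\omega_j<1/(2m)$ for $2\le j<m$ and $0<\omega_m<h/(2m)$. They lie in $\mathcal D$ and have $\omega_1>1/2$. Their coefficients are $\beta_1=1/\omega_1$ and $\beta_j=-\omega_j/\omega_1$ for $j\geq 2$. Thus $0<|\beta_j|<2$ for all $j$, and $|\beta_m|<h$.

These points $t_1$ fill a volume $h(2m)^{1-m}|\det(t_2-t,\dots,t_m-t)|$. The integral of the absolute determinant over $t_2,\dots,t_m$ is a positive continuous function of $t$ on the compact set $\mathcal D$. So the tuples $(t_1,\dots,t_m)$ with these coefficient bounds have volume at least $c_0h$, for some $c_0>0$ independent of $t$.

For each value $\rho=|r_m|\in(s_2,1)$, apply this with $h=s/(4\rho)$. Condition 1 fixes the signs of $r_1,\dots,r_m$. Condition 2 leaves an interval of length $s/(8m)$ for each $r_j$ with $j<m$. By (A1), the probability is at least

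$$2^{-(q-1-m)}M^{-m}\Big(\frac s{8m}\Big)^{m-1}\int_{s_2}^1\frac{c_0s}{4\rho}\,d\rho .\qquad∎$$

Absorption will have probability $O(s^m)$. The extra logarithm in Lemma 4 is what makes splitting dominate for every $\nu$ satisfying (A1).

**Lemma 5.** *Let $\alpha=1/(2q)$. For every sufficiently small $s_2$ there are $\delta,\theta_0>0$ with the following property. For large $n$, if $\Delta(x)\le\delta n$ and $W(x)\le\theta_0n$, then the next iterate $x^+$ satisfies*
$$\mathbb E\,e^{-\alpha W(x^+)}\le e^{-\alpha W(x)} .$$

*Proof.* Let $C_1=\binom{q-1}m(2M\,\mathrm{vol}\,\mathcal D)^m$. Take $s_2$ so small that $c_1\log(1/s_2)\ge17qC_1$, and put $\xi=C_1s_1^m$. Then choose $\delta$ and $\theta_0$ with

$$q(\theta_0+M\delta/s_0)\le\xi/2,\qquad (2m+1)\sqrt{2M\delta}<s_1/4 . \tag{6}$$

Call $j$ *exceptional* if it is misplaced with $w_j>0$, or if $|r_j|\ge s_0$ and $x_j$ lies at the bound opposite to $x_j^*$. By (2), there are at most $(\theta_0+M\delta/s_0)n$ exceptional variables. Also by (2),

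$$\|\nabla f(x)-g\|_\infty\le\max_j\sqrt{2Q_{jj}\Delta(x)}\le\sqrt{2M\delta}. \tag{7}$$

A block with no misplaced variable of positive weight cannot decrease $W$. So fix a misplaced $i$ with $w_i>0$, and write $s=s_{w_i}$ and $\zeta=\mathrm{sign}(r_i)$. Condition on the block containing $i$, and order the partners at random.

Call the block *clean* if no partner is exceptional and every $m$ of its columns are linearly independent. In a clean block, a nonzero update moves at least $m+1$ variables, hence at least $m$ partners. Each partner of positive weight was at its optimal bound, so it becomes misplaced if it moves.

*Losses.* In a clean block, $W$ can decrease only if every moving partner has weight below $w_i$. At least $m$ partners must then have $|r_j|<s$.

*Gains.* Suppose the block is clean and the partners split $(t_i,\zeta)$ at level $s$. Define $e$ to have entry $-\zeta$ at $i$, entry $\zeta\beta_j$ at partner $j\le m$, and zeros elsewhere. Then $Ae=0$.

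This direction moves $i$ toward its optimal bound. By condition 1, it moves the first $m$ partners away from theirs. These partners have $|r_j|>s_0$ and are not exceptional, so they have room to move. Thus $e$ is a feasible direction. Moreover, $\|e\|_1\le2m+1$ and

$$\langle g,e\rangle=-|r_i|+\sum_{j\le m}|\beta_jr_j|\le-s+\frac{(m-1)s}{2m}+\frac s4\le-\frac s4 .$$

By (6) and (7), $\langle\nabla f(x),e\rangle<0$, so the update is nonzero.

At least $m$ partners therefore move. Only $m-1$ partners have weight below 2, so a partner of weight 2 moves. If $w_i=1$, then $W$ increases by at least $2-1=1$. If $w_i=2$, all partners have positive weight. Since $m\ge2$, a second partner moves, and $W$ increases by at least $2+1-2=1$.

*Probabilities.* The law of the partners is within $O(1/n)$ of $\nu_n^{q-1}$ in total variation. For a relatively open set $U\subseteq\mathcal D\times(\mathcal D\times\mathbb R)^{q-1}$ with sections $U_t$, we have

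$$\liminf_n\ \inf_t\nu_n^{q-1}(U_t)\ \ge\ \inf_t\nu^{q-1}(U_t).$$

To see this, take a convergent subsequence of near-minimizers $t^{(n)}$. Then apply the portmanteau theorem to the product of $\nu_n^{q-1}$ with the point mass at $t^{(n)}$.

Splitting is an open condition. So is the independence of every $m$ columns, and this condition has $\nu^{q-1}$-probability one for each $t$. An exceptional partner occurs with probability at most $\xi/2$, by (6). By (A1), at least $m$ partners have $|r_j|<s$ with probability at most $C_1s^m+o(1)$. Hence, for large $n$ and uniformly in $i$,

$$\begin{aligned}\Pr(W\text{ decreases}\mid i\text{ in the block})&\le C_1s^m+\xi\le2C_1s^m,\\ \Pr(\text{clean and splitting}\mid i\text{ in the block})&\ge17qC_1s^m-\xi\ge16qC_1s^m .\end{aligned}$$

A block is clean for at most one $i$. Summing over $i$ gives $\Pr(W\text{ increases})\ge8q\Pr(W\text{ decreases})$.

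A decrease of $W$ is at most $2q$, so it multiplies $e^{-\alpha W}$ by less than $3$. An increase is at least 1, so it multiplies $e^{-\alpha W}$ by at most $1-1/(4q)$. The expected factor is therefore at most 1. ∎

*Proof of Theorem 2.* Take $s_2$ small enough for Lemma 5, and also so small that fewer than $\theta n/2$ variables have weight zero for large $n$. Take $\delta,\theta_0$ from Lemma 5, and then $K$ from Lemma 3.

Initially at least $\theta n/2$ misplaced variables have positive weight. Each avoids the first $Kn$ blocks with probability $(1-q/n)^{Kn}$, which is bounded below. Changing one block changes the number of such untouched variables by at most $q$. By McDiarmid's inequality, at least $\theta_1n$ of them are untouched with probability $1-e^{-\Omega(n)}$, for some $\theta_1\in(0,\theta_0]$.

Combining this with Lemma 3, with probability $1-e^{-\Omega(n)}$ we have $W(x^k)\ge\theta_1n$ for all $k\le Kn$, and $\Delta(x^{Kn})\le\delta n$. Condition on such a history. The bound on $\Delta$ then persists.

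We finish with an exponential drift argument in the style of Hajek [8]. Let $Y_k=e^{-\alpha W(x^k)}$. If $W(x^k)\le\theta_0n$, Lemma 5 applies. Otherwise $Y_{k+1}\le e^{1-\alpha\theta_0n}$. In both cases, for $k\ge Kn$,

$$\mathbb E[Y_{k+1}\mid x^0,\dots,x^k]\le Y_k+e^{1-\alpha\theta_1n}.$$

Stop when $W$ first falls to $\theta_1n/2$ or below. By optional stopping and Markov's inequality, this happens within $k$ further iterations with probability at most $(1+ek)e^{-\alpha\theta_1n/2}$. Take $k=\lceil e^{\alpha\theta_1n/4}\rceil$. At least $W/2$ variables are misplaced, so a sufficiently small $\eta$ works. ∎

### 4.3 Support Vector Regression

Draw $N$ i.i.d. samples $(t_j,\phi_j,y_j)$ from the following model.

- The vector $t_j\in\mathcal D$ has a density bounded above and below by positive constants.
- The vector $\phi_j$ is bounded and has fixed dimension.
- The response $y_j$ is a bounded function of $(t_j,\phi_j)$ plus independent noise. The noise has finite variance and a bounded, continuous, everywhere positive density. Gaussian noise is an example.

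For fixed $\varepsilon\ge0$ and $\Lambda>0$, fit $\hat y_j=\langle v,\phi_j\rangle+\langle\beta,a(t_j)\rangle$ by minimizing

$$\tfrac1N\textstyle\sum_j\max\{0,|y_j-\hat y_j|-\varepsilon\}+\tfrac\Lambda2\|v\|^2 .$$

The dual has $n=2N$ variables $x_j^+\in[0,1]$ and $x_j^-\in[-1,0]$, both with column $a(t_j)$. Its constraint is $Ax=0$ and its objective is

$$f(x)=\frac1{2\Lambda N}\Big\|\sum_j(x_j^++x_j^-)\phi_j\Big\|^2-\sum_jy_j(x_j^++x_j^-)+\varepsilon\sum_j(x_j^+-x_j^-).$$

Least absolute deviation (LAD) regression has $\varepsilon=0$ and no $\phi_j$. For LAD we merge each pair into one variable in $[-1,1]$, so that $f(x)=-\langle y,x\rangle$.

**Corollary 1.** *Let $m\ge2$, $x^0=0$ and $L=O(1)$. For almost every sample sequence, the conclusion of Theorem 2 holds for both duals.*

*Proof.* The population objective is coercive, and it is strictly convex because the noise density is positive. The empirical objectives are convex and almost surely converge to it pointwise, hence uniformly on compact sets. Their minimizers therefore converge to its minimizer. Call the limiting predictor $\bar y$.

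The fitted $-\beta$ is a KKT multiplier, and it gives $r_j^\pm=\hat y_j-y_j\pm\varepsilon$. So $\nu_n$ converges weakly to the law of $(t,\bar y-y\pm\varepsilon)$ with a uniform random sign. Given $(t,\phi)$ and the sign, the second coordinate is a bounded shift of the negated noise. This proves (A1).

Condition (A2) follows from the boundedness of $\phi_j$ and the law of large numbers. Finally, $x_j^+$ is misplaced at $0$ whenever $r_j^+<0$, which holds for a positive limiting fraction of the samples. The argument for LAD is the same. ∎

For LAD we have $g=-y$, so the independence condition of Theorem 1 holds almost surely. Starting from $(1-s)x^*$ with $s>0$ small enough, Theorems 1 and 2 then give $\mathbb E\,T=e^{\Theta(n)}$.

## 5 Sequential Minimal Optimization

Randomized SMO is the case $m=1$, $q=2$. After changing the signs of some variables, the SVM constraint becomes $\sum_ix_i=b$. Branching is now possible only through ties.

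Define the total room of the variables outside $Z$ by

$$R^+=\sum_{j\notin Z}(u_j-x_j^*),\qquad R^-=\sum_{j\notin Z}(x_j^*-l_j).$$

These sums are unchanged if $x^*$ is replaced by any point of $F$. By the definition of $Z$, they are positive unless $Z$ contains every variable. Let $R$ be the least of $R^+/n$, $R^-/n$ and the widths $u_i-l_i$, omitting the first two in that exceptional case.

By the Goldman-Tucker theorem [7], applied to the linear program defining $F$, we can choose $\lambda$ so that $r_i\ne0$ exactly on $Z$. Put $\Delta_1=\min\{\Delta_0,\ R\min_{i\in Z}|r_i|\}$.

**Theorem 3.** *(a) If the values $g_i$ for $i\in Z$ are distinct, then $\mathbb E\,T\le\mathbb E\,\tau(\Delta_1)+3\binom n2$.*

*(b) There are linear SVMs on $n$ examples, with a unique and strictly complementary solution, on which exact SMO started at zero has $\mathbb E\,\tau(\Delta_0)=O(n^4\log n)$, while $T\ge(n-4)!/2^n$ with probability $1-O(1/n)$.*

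*Proof.* (a) Once $\Delta<\Delta_1$, equation (2) shows that every variable of $Z$ is at distance less than $R$ from its optimal bound. Misplaced variables are therefore non-bound. Let $K$ be their number.

By Lemma 2(a) and (2), updating a pair with no misplaced variable creates none. A pair containing a misplaced variable has distinct values of $r$, so after its update one of the two is at a bound. Thus $K$ never increases, and it decreases whenever both chosen variables are misplaced. The expected time to reach $K\le1$ is at most $\sum_{K\ge2}|B|/\binom K2\le2|B|$.

Suppose $i$ is the only misplaced variable, and assume $r_i>0$ by symmetry. The sum constraint implies that some variable lies outside $Z$, and that $\sum_{j\notin Z}(u_j-x_j)\ge R^+$. So some $j\notin Z$ has $u_j-x_j\ge R>x_i-l_i$. Updating $\{i,j\}$ then reaches $F$. This takes at most $|B|$ further iterations in expectation.

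(b) Let $N=n-2$ and let $e_0,\dots,e_N$ be orthonormal. The positive examples are $e_0$ and $2e_0+e_i$ for $1\le i\le N$. The only negative example is $-e_0$. Use the usual dual variables $x_+,x_1,\dots,x_N,x_-\in[0,1]$, and put $S=\sum_{i=1}^Nx_i$. The constraint is $x_-=x_++S$, and

$$f=\tfrac12z^2+\tfrac12\textstyle\sum_{i=1}^Nx_i^2-(x_++x_-+S),\qquad z=x_++x_-+2S .$$

The solution has $x_\pm^*=1/2$ and $x_i^*=0$, with $g_\pm=0$ and $g_i=1$.

On the constraint set, $x_+=(z-3S)/2$ and $x_-=(z-S)/2$. Since $S^2\le N\sum x_i^2$, the objective is $\Omega(1/n)$-strongly convex there. We may take $L=5n$, so $\kappa=O(n^2)$. The vertices are integral, so $\sigma=1$, and $\gamma=1/\sqrt2$. Now (5) gives the bound on $\mathbb E\,\tau(\Delta_0)$.

Let $K$ count the positive variables among $x_1,\dots,x_N$. Nothing moves until a pair containing $x_-$ is drawn. With probability $N/(N+1)$, its other member is some $x_i$, which is set to $1/5$. Then $K=1$.

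Updating a pair $\{x_i,x_j\}$ replaces both values by their average. Hence $K$ changes by at most one per iteration. It increases with probability at least $K(N-K)/|B|$. It can decrease only if a positive $x_i$ is paired with $x_+$ or $x_-$, which has probability $2K/|B|$. These are the rates of a logistic epidemic [1], and we bound its extinction time directly.

Set $\rho_0=1$ and $\rho_j=2\rho_{j-1}/(N-j)$ for $1\le j<N$. Let $V(K)=\sum_{j=K}^{N-1}\rho_j$. For $1\le K<N$, the expected change of $V$ is at most

$$\big(2K\rho_{K-1}-K(N-K)\rho_K\big)/|B|=0 .$$

At $K=N$ it is at most $\rho_{N-1}=2^{n-3}/(n-3)!$.

We have $V(0)\ge1$. Also $V(1)=O(1/n)$, because $\rho_1=2/(N-1)$ and all later ratios $\rho_j/\rho_{j-1}$ are at most $2/3$, except the last two, which are $1$ and $2$. By optional stopping, $K$ returns to zero within $k$ iterations with probability at most $V(1)+k\rho_{N-1}$. This is $O(1/n)$ for $k\le(n-4)!/2^n$. ∎

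Together with Theorem 1, this shows that the worst-case expected length of the final phase of SMO is $n^{\Theta(n)}$. A distinctness assumption like that of [16] is unnecessary for finite identification, but without it no polynomial bound holds.

### 5.1 Sweeps over the Non-Bound Variables

Platt's SMO [14] alternates between passes over all examples and passes over the non-bound ones. Moves restricted to the current support also play a role in circuit augmentation for linear programs [5]. A randomized form of this idea stops the branching for every $m$.

A *restricted* iteration applies (3) to a uniform $q$-subset of $I(x)$, or to all of $I(x)$ if $|I(x)|<q$. In round $j=0,1,2,\dots$, run $2^j$ ordinary iterations followed by $2^j$ restricted iterations. This schedule uses no problem constants.

**Theorem 4.** *For every problem (1), this method satisfies $\mathbb E\,\Delta(x^k)\le\big(1-\frac1{\kappa|B|}\big)^{k/2}\Delta(x^0)$ and*

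$$\mathbb E\,T=O\Big(\kappa|B|\big(1+\log_+(\Delta(x^0)/\Delta_0)\big)+n|B|\Big).$$

*Proof.* At least half of the first $k$ iterations are ordinary, and restricted iterations do not increase $f$. So (4) gives the first claim.

Let $k_0$ be four times the expression inside the $O(\cdot)$, and consider a round with $k=2^j\ge k_0$. By (4), its ordinary part fails to reach $\Delta<\Delta_0$ with probability at most $(\Delta(x^0)/\Delta_0)e^{-k/(\kappa|B|)}\le e^{-k/k_0}$.

Suppose it succeeds. During the restricted part, $I(x)$ never grows. While $x\notin F$, Lemma 2(b) shows that $I(x)$ is nonempty and shrinks with probability at least $1/|B|$ per iteration. It can shrink at most $n$ times. Since $k\ge4n|B|$, a Chernoff bound shows that $F$ is missed with probability at most $e^{-k/(8|B|)}\le e^{-k/(2k_0)}$.

Once reached, $F$ is never left, by Lemma 2(a). The round ends before iteration $4k$, so $\Pr(T>4k)\le2e^{-k/(2k_0)}$. Summing over rounds gives $\mathbb E\,T=O(k_0)$. ∎

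For LAD with $H=0$, the separation between the two methods involves no condition numbers. Decompose $x^*-x$ by Lemma 1 and assign each summand to a block containing its support. The decreases available in all blocks then sum to at least $\Delta(x)$, so (4) holds with $\kappa=1$. Since $L>0$ is arbitrary, we may take $\Delta_0=\sigma$.

Now record the samples of Section 4.3 on the grid of mesh $1/n$, keeping each $t_j$ in $\mathcal D$. The rounding error vanishes uniformly, so the proof of Corollary 1 is unchanged. By Cramer's rule, vertex objective values have denominators $O(n^{m+1})$, so $\sigma\ge n^{-O(m)}$. From $x^0=0$, the method of Theorem 4 therefore finds an exact solution in $O(n^{q+1})$ expected iterations. Uniform selection needs $e^{\Omega(n)}$.

## 6 Discussion

Under coupled constraints, linear convergence and finite identification do not imply fast identification. With two or more constraints the failure occurs on ordinary data, including the fitting of a line to noisy points by least absolute deviations. No fixed increase in the block size prevents it. Theorem 4 gives a complexity-based reason to keep the non-bound sweeps that Platt introduced as a heuristic.

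The lower bounds concern uniform selection and exact identification in exact arithmetic. The displacements of misplaced variables still tend to zero, so a test with a suitable tolerance can recover the active set much earlier. The exponent $\eta$ from our proof is very small, and we have not tried to optimize it. We leave open whether cyclic and greedy selection suffer the same slowdown on typical data.
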